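# On the asymptotic normality of the bias in nonparametric functional regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model $Y=r(\mathcal X)+\varepsilon$, let $\mathcal X$ be a Gaussian element of a Hilbert space, with unknown mean and covariance and with eigenvalues of order $j^{-a}$, $a>1$. Let $r$ be bounded, with a bounded and $\beta$-Hölder gradient, $0<\beta\le1$, and let $\varepsilon$ have a bounded conditional fourth moment. We show that the bias of a Hermite kernel estimator then behaves like noise. At a new curve drawn from the population, the error is of order at most $\rho_n=(\log n)^{-(a+a\beta+1)/2}$. On this scale it consists entirely of bias, and yet it is asymptotically centred normal, with a variance depending on the curve, uniformly in $r$. This gives intervals based on normal quantiles which are asymptotically valid on local average over the new curve. Their length is minimax up to a factor that depends neither on $n$ nor on the level. If the error variance is known or responses are replicated, the variance of the bias can be estimated, and the exact minimax constant is obtained on shrinking neighbourhoods of $r=0$. For operators that are only Lipschitz, no rate-optimal procedure can use normal quantiles at all levels.

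**Key words:** Asymptotic normality, average coverage, bias, confidence intervals, functional data, Gaussian process, minimax length.

## 1 Introduction

A basic task of functional data analysis is to predict a scalar from a curve and to say how accurate the prediction is. The nonparametric formulation (see Ferraty and Vieu, 2006) is

$$Y=r(\mathcal X)+\varepsilon,\qquad E(\varepsilon|\mathcal X)=0,\tag{1.1}$$

where $\mathcal X$ lives in an infinite-dimensional space $\mathcal E$. Kernel estimators of $r$ are asymptotically normal around their mean (Masry, 2005, Ferraty *et al.*, 2007). To obtain a confidence interval for $r$, one must also account for the bias.

Ferraty, Van Keilegom and Vieu (2008) proposed to reproduce the bias by bootstrapping from an oversmoothed pilot estimator. See Krebs (2019) for an extension and Birke and Greger (2025) for bias reduction. The 2008 theorem does not apply, however, when distance is measured by the norm of an infinite-dimensional Hilbert space. Its condition (C3) forces all small balls centred near $\chi$ to have at least half the probability of the ball of equal radius centred at $\chi$, and infinitely many of these balls are disjoint. The difficulty is a real one, because in infinite dimension the bias typically dominates the optimal error (Chowdhury and Chaudhuri, 2020).

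The purpose of this paper is to show that infinite dimension also supplies a remedy. In applications, intervals are computed at new curves from the same population as the sample. For Gaussian covariates with polynomially decaying eigenvalues, and operators with a Hölder gradient, we prove that *the bias at such a curve obeys a central limit theorem*. One therefore needs its variance, but not its value. No additive structure and no prior distribution is imposed on $r$.

This has no counterpart in fixed dimension. There a convolution smoother with bandwidth $h$, applied to $h^{1+\beta}\cos(x/h)$, has a bias of maximal order whose law at a random point is asymptotically arcsine.

Coverage on average over the covariate goes back to Wahba (1983) and Nychka (1988), who treated the bias of a spline as a random quantity. See also Hall and Horowitz (2013), Cai *et al.* (2014) and Armstrong *et al.* (2022). The last authors enlarge the normal quantile to guard against a non-normal bias.

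On the estimation side, Hermite expansions were used by Adcock *et al.* (2024, 2026) and Bizeul and Klartag (2025). For polynomial eigenvalue decay, Adcock *et al.* (2025) gave risk bounds for Lipschitz and Hölder classes which do not match. The closest work is that of Liu (2026), who found the minimax $L^2$ rate $(\log n)^{-(a+1)/2}$ for Lipschitz functionals under a known product design. Our estimator is a variant of Liu's weighted Hermite series. To our knowledge the limit law of the bias, the sharp rate for $\beta>0$ and the optimal lengths of the intervals are new.

Section 2 defines the estimators. Section 3 contains the limit theorem and the confidence intervals, and Section 4 the lower bounds. Section 5 discusses limitations and open questions. All proofs are in the Appendix.

## 2 Estimating the operator and the variance of the bias

From now on $\mathcal E$ is a separable Hilbert space. The sample $\mathcal S$ consists of $3n$ independent copies of $(\mathcal X,Y)$, split into parts $\mathcal S_0,\mathcal S_1,\mathcal S_2$ of size $n$. The smoothing parameter is an integer $k$, and we put $J=\lfloor e^{\sqrt k}\rfloor$.

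- **Step 1.** From $\mathcal S_0$ compute the empirical mean $\hat\mu$ and covariance $\hat\Lambda$, with eigenelements $(\hat\lambda_j,\hat e_j)$. Let $x(\chi)=(\langle\chi-\hat\mu,\hat e_j\rangle)_{j\le J}$. For $\gamma\in\{0,1,\dots\}^J$, let $H_\gamma(\chi)$ be the product of the orthonormal Hermite polynomials of degrees $\gamma_j$ evaluated at $x_j(\chi)/\hat\lambda_j^{1/2}$. Put
$$\theta_j=k^{-1}\log(1+\hat\lambda_k/\hat\lambda_j),\qquad \ell_\gamma=\sum_{j\le J}\theta_j\gamma_j .$$

- **Step 2.** With $K_1(u)=\min\{1,(2-2u)_+\}$ and $K_2(u)=e^{-\sqrt k\,u}1\{u\le1\}$, define the kernels
$$\mathcal K_m(\chi_1,\chi)=\sum_\gamma K_m(\ell_\gamma)H_\gamma(\chi_1)H_\gamma(\chi),\qquad m=1,2.$$

- **Step 3.** Let $\hat r(\chi)$ be $n^{-1}\sum_{\mathcal S_1}Y_i\,\mathcal K_1(\mathcal X_i,\chi)$, truncated to $[-k,k]$. On $\mathcal S_2$, compute the residuals $\hat\varepsilon_i=Y_i-\hat r(\mathcal X_i)$.

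The kernel $\mathcal K_2$ oversmooths. It is used to estimate the variance of the bias, in one of two ways.

**Homoscedastic version.** Given an estimator $\hat\sigma^2$ of the error variance, let $\hat v(\chi)$ be $n^{-1}\sum_{\mathcal S_2}\hat\varepsilon_i^2\,\mathcal K_2(\mathcal X_i,\chi)-\hat\sigma^2$, truncated to $[0,1]$.

**Replicated version.** If each curve in $\mathcal S_2$ has a second response $Y_i'$, with residual $\hat\varepsilon_i'$, let $\hat v(\chi)$ be $n^{-1}\sum_{\mathcal S_2}\hat\varepsilon_i\hat\varepsilon_i'\,\mathcal K_2(\mathcal X_i,\chi)$, truncated to $[0,1]$.

## 3 Asymptotic normality of the bias

The conditions are listed in Subsection 3.1, the limit theorem is in Subsection 3.2, and Subsection 3.3 applies it to confidence intervals. We write $\mathcal X$ for a new curve independent of $\mathcal S$, $Z$ for an independent $N(0,1)$ variable with distribution function $\Phi$, and $E^{\mathcal S}$ for expectation given $\mathcal S$. Let

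$$\rho_n=(\log n)^{-(a+a\beta+1)/2},\qquad \eta_n=(\log n)^{-(a+1)/2},\qquad \mathrm{ISE}=E^{\mathcal S}\{\hat r(\mathcal X)-r(\mathcal X)\}^2 .$$

### 3.1 Assumptions

*Regularity conditions:*

**(C1)** $\mathcal X$ is Gaussian with mean $\mu$ and covariance $\Lambda$. The ordered eigenvalues of $\Lambda$ satisfy $c_0^{-1}j^{-a}\le\lambda_j\le c_0j^{-a}$, where $a>1$.

**(C2)** For some $0<\beta\le1$, $r$ belongs to the class $\mathcal R_\beta(L)$ of Fréchet differentiable operators with $|r|\le L$, $\|\nabla r\|\le L$ and $\|\nabla r(\chi_1)-\nabla r(\chi_2)\|\le L\|\chi_1-\chi_2\|^\beta$.

**(C3)** $E(\varepsilon|\mathcal X)=0$ and $E(\varepsilon^4|\mathcal X)\le c_0$.

Brownian motion in $L^2[0,1]$ satisfies (C1) with $a=2$. By a replicate we mean $Y'=r(\mathcal X)+\varepsilon'$, where $\varepsilon'$ satisfies (C3) and $E(\varepsilon\varepsilon'|\mathcal X)=0$, the triples $(\mathcal X_i,Y_i,Y_i')$ being i.i.d.

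*Condition on the smoothing parameter:*

**(C4)** $\kappa_1\log n\le k\le\kappa_0\log n$, where $\kappa_0=\kappa_0(a,c_0)$ is given by Lemma A.1 and $0<\kappa_1<\kappa_0$.

*Condition used only for $\hat v$:*

**(C5)** Either the replicated version is used, or $E(\varepsilon^2|\mathcal X)\equiv\sigma^2$ and $\hat\sigma^2-\sigma^2=o_P(\rho_n^2)$.

Some information of this kind is unavoidable (see Remark A.1). The next proposition gives two ways of obtaining it. The first needs only a power of $\log n$ replicates. The second needs none, and applies when the error decreases like a power of $k$.

**Proposition 3.1** *Assume (C1)–(C4), and that all errors have conditional variance $\sigma^2$.*

1. *If $m_n$ responses are replicated and $m_n\rho_n^4\to\infty$, then $\hat\sigma^2=(2m_n)^{-1}\sum(Y_i-Y_i')^2$ satisfies (C5).*
2. *For $i=0,1,2$, let $\mathrm{ISE}_i$ and $A_i$ be the integrated squared error and the mean squared residual on $\mathcal S_2$ obtained with parameter $\lfloor k/2^i\rfloor$. Suppose that, in probability, $\mathrm{ISE}_1/\mathrm{ISE}_0$ and $\mathrm{ISE}_2/\mathrm{ISE}_1$ tend to the same constant $b>1$ and $n^{1/3}\mathrm{ISE}_0\to\infty$. Then $\hat\sigma^2=A_0-(A_1-A_0)^2/(A_2-2A_1+A_0)$ satisfies (C5).*

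### 3.2 Main result

To localize in the new curve, fix any sequence $\omega_n\to0$. Let $\Psi_n$ be the set of weights $\psi:\mathcal E\to[-1,1]$ with Lipschitz constant at most $\omega_n/\eta_n$. All $o_P$ terms below are uniform over the models satisfying the conditions with given constants. Where (C5) is used, this presupposes that its $o_P$ term is uniform.

**Theorem 3.2** *Assume (C1)–(C4). There exist a constant $C_*=C_*(a,c_0,\beta,L,\kappa_1)>0$ and functions $v_n:\mathcal E\to[0,C_*^2\rho_n^2]$, determined by $r$ and $\mathcal S_0$, with the following properties.*

1. *For every bounded Lipschitz function $\varphi$ on $\mathbb R^2$,*
$$\sup_{\psi\in\Psi_n}\left|E^{\mathcal S}\left[\psi(\mathcal X)\left\{\varphi\Big(\frac{\hat r(\mathcal X)-r(\mathcal X)}{\rho_n},\frac{v_n(\mathcal X)}{\rho_n^2}\Big)-\varphi\Big(\frac{\sqrt{v_n(\mathcal X)}\,Z}{\rho_n},\frac{v_n(\mathcal X)}{\rho_n^2}\Big)\right\}\right]\right|=o_P(1).$$
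2. *$\mathrm{ISE}=E^{\mathcal S}v_n(\mathcal X)+o_P(\rho_n^2)$, and $\mathrm{ISE}\le Er^2(\mathcal X)+o_P(\rho_n^2)$.*
3. *If (C5) also holds, then $E^{\mathcal S}|\hat v(\mathcal X)-v_n(\mathcal X)|=o_P(\rho_n^2)$. In particular, part 1 holds with $\hat v$ in place of $v_n$.*

The normal law does not come from the $\varepsilon_i$. By (A.4) the sampling error is $o_P(\rho_n)$, and the theorem holds for noiseless data as well. For a particular $r$ the variance $v_n$ may be of smaller order than $\rho_n^2$, but by Theorem 4.1 this cannot be so uniformly over the class.

The mechanism is a separation of two scales. The bias oscillates over distances of order $\eta_n$, whereas its gradient changes appreciably only over distances of order $\eta_n\sqrt{\log n}$. The length of the gradient is thus nearly constant over one oscillation, and integration by parts turns this into Stein's identity. The factor $\log n$ is the number of coordinates that the sample resolves, so the two scales merge in fixed dimension.

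**Remark.** Let $\tilde r\in\mathcal R_\beta(L)$ be any estimator computed from separate data, and apply the theorem to the responses $Y_i-\tilde r(\mathcal X_i)$. The corrected estimator $\tilde r+\hat r$ has an asymptotically normal error. By part 2, its integrated squared error exceeds that of $\tilde r$ by at most $o_P(\rho_n^2)$.

### 3.3 Building confidence intervals

Fix $0<\alpha<1$ and an arbitrarily small $\epsilon_0>0$. Put $z=\Phi^{-1}(1-\alpha/2)$ and $\hat s=\max(\sqrt{\hat v},\epsilon_0\rho_n)$, and define

$$I_1(\chi)=[\hat r(\chi)\pm zC_*\rho_n],\qquad I_2(\chi)=[\hat r(\chi)\pm z\hat s(\chi)].$$

The first interval uses the constants of the class but not the error variance. The second estimates its own width, and depends on $\beta$ only through the floor $\epsilon_0\rho_n$. Let $\pi=2\Phi(z\hat s/\sqrt{\hat v})-1$, with $\pi=1$ where $\hat v=0$. Then $\pi\ge1-\alpha$, with equality wherever the floor is inactive.

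**Corollary 3.3** *Assume (C1)–(C4). Then, uniformly over nonnegative $\psi\in\Psi_n$,*
$$E^{\mathcal S}\big[\psi(\mathcal X)\big(1\{r(\mathcal X)\in I_1(\mathcal X)\}-(1-\alpha)\big)\big]\ge-o_P(1).$$
*If (C5) also holds, then, uniformly over $\psi\in\Psi_n$,*
$$E^{\mathcal S}\big[\psi(\mathcal X)\big(1\{r(\mathcal X)\in I_2(\mathcal X)\}-\pi(\mathcal X)\big)\big]=o_P(1),$$
*and the mean length satisfies $E^{\mathcal S}|I_2(\mathcal X)|\le2z(\mathrm{ISE}+\epsilon_0^2\rho_n^2)^{1/2}+o_P(\rho_n)$.*

The choice $\psi=1$ gives average coverage, and the other weights localize it. Suppose that a curve is blurred by Gaussian white noise of level $\varsigma_n$. The probability that the blurred curve falls in a given set is a $\varsigma_n^{-1}$-Lipschitz function of the original curve. So coverage holds conditionally on a blurred version of $\mathcal X$ whenever $\varsigma_n/\eta_n\to\infty$, which allows $\varsigma_n\to0$.

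Some averaging is necessary. For Brownian motion and $\beta=1$ our intervals have length of order at most $(\log n)^{-5/2}$, whereas uniform validity at one fixed curve costs at least the order $(\log n)^{-1}$ (see Remark A.2).

## 4 Optimality of the intervals

Fix a law of $\mathcal X$ satisfying (C1). Let the errors, including those of any replicates, be independent of the covariates, with a fixed law satisfying (C3). Both laws may be known. We say that intervals $I_n(\chi)$ computed from $\mathcal S$ are *honest with length $l_n$* over a class of operators if, with $r$ ranging over that class,

$$\liminf_n\,\inf_rP\{r(\mathcal X)\in I_n(\mathcal X)\}\ge1-\alpha,\qquad \sup_rP\{E^{\mathcal S}|I_n(\mathcal X)|>l_n\}\to0 .$$

**Theorem 4.1** *There exist $t_0,c_1>0$, depending only on $a,c_0,\beta,L$, such that the following holds for every $0<\alpha<1$.*

1. *Let $0<t\le t_0$. If $I_n$ is honest with length $l_n$ over $\{r\in\mathcal R_\beta(L):Er^2(\mathcal X)\le t^2\rho_n^2\}$, then $\liminf l_n/\rho_n\ge2zt$.*
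2. *If $I_n$ is honest with length $l_n$ over the $L$-Lipschitz operators bounded by $L$, then $\liminf l_n/\eta_n\ge c_1\{\log(1/\alpha)-1\}$.*

By part 1 and the interval $I_1$, the shortest honest length over $\mathcal R_\beta(L)$ lies asymptotically between $2t_0z\rho_n$ and $2C_*z\rho_n$.

On the neighbourhoods in part 1, and under (C5), $I_2$ is honest with length $2z\{(t^2+\epsilon_0^2)^{1/2}+o(1)\}\rho_n$. This follows from Corollary 3.3 and part 2 of Theorem 3.2. Since $\epsilon_0$ is arbitrary, *the constant $2zt$ is exact*.

Part 2 shows that the condition $\beta>0$ cannot be dropped, whatever the estimator. The minimax rate for Lipschitz operators is $\eta_n$ (Liu, 2026), and $z$ grows only like $\sqrt{2\log(1/\alpha)}$. So intervals $\tilde r\pm z\tilde s$ with $E^{\mathcal S}\tilde s(\mathcal X)\le C\eta_n$, where $C$ does not depend on $\alpha$, fail to be honest for all small $\alpha$.

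## 5 Conclusions/Perspectives

With a Gaussian functional covariate and a Hölder gradient, the bias at a new curve can be handled as one more normal error term. This gives intervals of optimal length, without undersmoothing and without a pilot that relies on extra smoothness.

The results are asymptotic in $\log n$, and we make no claim about accuracy at moderate sample sizes. The proofs use the Gaussian design and the Hilbert norm. It is open whether the limit theorem extends to log-concave designs, and what the optimal length is for operators with more than two derivatives. The exact constant over the whole of $\mathcal R_\beta(L)$ is also unknown.

## Appendix

Constants $C,c$ depend only on those in (C1)–(C4), and $n$ is large. A quantity is *negligible* if it is $O(e^{-c\sqrt k})$. It remains so after multiplication by a power of $k$. Write $\rho=\rho_n$, $\eta=\eta_n$ and $\delta=(\log n)^{-a/2}$, so that $\rho=\delta^\beta\eta$ and $\eta^2/\delta^2\le C/k$.

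Except in the lower bounds, we condition on $\mathcal S_0$ and work on the event of Lemma A.1. All bounds are uniform on that event. Let

$$\iota(x)=\hat\mu+\sum_{j\le J}x_j\hat e_j,\qquad R=r\circ\iota,\qquad \Theta=\mathrm{diag}(\theta_j),\qquad D=\mathrm{diag}(\theta_j\hat\lambda_j).$$

The function $R$ satisfies (C2) on $\mathbb R^J$. We regard $H_\gamma$, $\hat r$ and $\hat v$ as functions of $x\in\mathbb R^J$. Integrals and the norms $\|\cdot\|_p$ refer to $\nu=N(0,\mathrm{diag}(\hat\lambda_j))$.

Define the operator $\mathcal L$ by $\mathcal LH_\gamma=\ell_\gamma H_\gamma$. By Mehler's formula, $P_t=e^{-t\mathcal L}$ is given by $P_th(x)=Eh(X_t^x)$, where $X_t^x$ is normal with mean $e^{-t\Theta}x$ and covariance $\mathrm{diag}\{\hat\lambda_j(1-e^{-2t\theta_j})\}\preceq2tD$. Put $\Gamma(h,h')=\langle D\nabla h,\nabla h'\rangle$ and $\Gamma(h)=\Gamma(h,h)$.

We use the following standard facts (see Bakry *et al.*, 2014). For $h,h'$ in the Sobolev space $W^{1,2}(\nu)$, with Hermite coefficients $h_\gamma,h'_\gamma$,

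$$\int\Gamma(h,h')=\sum_\gamma\ell_\gamma h_\gamma h'_\gamma,\qquad \|P_th-h\|_2^2\le t\int\Gamma(h),\qquad \nabla P_th=e^{-t\Theta}P_t\nabla h.\tag{A.1}$$

For measurable $h$ with $|h|\le1$,

$$\Gamma(P_th)\le(2t)^{-1}.\tag{A.2}$$

This last bound follows by differentiating the normal density and using Bessel's inequality, since $\theta/(e^{2t\theta}-1)\le(2t)^{-1}$.

Finally, with $\tau=\sqrt k$, the normalized bias and its local mean square are

$$B=\{K_1(\mathcal L)R-R\}/\rho,\qquad U=P_\tau(B^2).\tag{A.3}$$

**Proof of Proposition 3.1.** In part 1, $\hat\sigma^2$ is unbiased with variance $O(1/m_n)$.

In part 2, the estimators are bounded by $k$, so Chebyshev's inequality gives $A_i=\sigma^2+\mathrm{ISE}_i+O_P(k^2/\sqrt n)$. Hence
$$A_1-A_0=\{b-1+o_P(1)\}\mathrm{ISE}_0,\qquad A_2-2A_1+A_0=\{(b-1)^2+o_P(1)\}\mathrm{ISE}_0 .$$
It follows that $\hat\sigma^2-\sigma^2=o_P(\mathrm{ISE}_0)$. Part 2 of Theorem 3.2, which does not use (C5), gives $\mathrm{ISE}_0=O_P(\rho^2)$. $\square$

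**Proof of Theorem 3.2.** The proof relies on Lemmas A.1–A.5 below. Let $v_n=\rho^2\min(U,C_*^2)$, with $C_*$ from Lemma A.5. By that lemma, $\|v_n/\rho^2-U\|_1\to0$.

By Lemma A.2 with $T=Y$ and $h=R$, the untruncated version of $\hat r$ differs from $R+\rho B$ by a negligible amount in $L^2(\nu)$, with probability tending to one. Truncation is 1-Lipschitz, and it moves $R+\rho B$ by at most $(\rho|B|-k/2)_+$. The norm of this function is $o(\rho)$ by Lemma A.4. Therefore

$$\|\hat r-R-\rho B\|_2=o_P(\rho).\tag{A.4}$$

Every integrand in the theorem is bounded by a power of $k$. By Lemma A.1 we may thus, at negligible cost, replace $r(\mathcal X)$ by $R(x(\mathcal X))$, then $\psi(\mathcal X)$ by $\psi\circ\iota(x(\mathcal X))$, and then the law of $x(\mathcal X)$ by $\nu$.

Since $\Gamma(\psi\circ\iota)\le C\omega_n^2$, part 1 follows from (A.4) and Lemma A.4. Part 2 follows from (A.4), from $\int U=\|B\|_2^2\le C$ (Lemma A.3), and from $\rho\|B\|_2\le\|R\|_2$.

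For part 3, condition also on $\mathcal S_1$. Apply Lemma A.2 with $T=\hat\varepsilon^2$ and $h=\sigma^2+(\hat r-R)^2$ in the homoscedastic version, and with $T=\hat\varepsilon\hat\varepsilon'$ and $h=(\hat r-R)^2$ in the replicated one. In both cases $E(T^2|\mathcal X)\le Ck^4$ and
$$|E(T|\mathcal X)-h(x(\mathcal X))|\le Ck\|\mathcal X-\iota(x(\mathcal X))\|,$$
so the hypotheses of the lemma hold. Moreover, $\|K_2(\mathcal L)h-P_\tau h\|_2\le e^{-\sqrt k}\|h\|_2$ is negligible, and by (A.4),
$$\|P_\tau\{(\hat r-R)^2\}-\rho^2U\|_1\le\|(\hat r-R)^2-\rho^2B^2\|_1=o_P(\rho^2).$$
By (C5), the untruncated version of $\hat v$ is therefore within $o_P(\rho^2)$ of $v_n$ in $L^1(\nu)$. Truncation can only reduce this distance, because $0\le v_n\le1$. The last claim of part 3 uses $|\sqrt y-\sqrt{y'}|\le|y-y'|^{1/2}$. $\square$

**Lemma A.1** *Assume (C1) and (C4), with $\kappa_0(a,c_0)$ small enough. On an event determined by $\mathcal S_0$, whose probability tends to one, the following statements hold.*

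1. *$\|D\|\le C\eta^2$, $\mathrm{tr}\,D\le C\delta^2$, $\|\Theta\|\le Ck^{-1/2}$ and $\#\{\gamma:\ell_\gamma\le1\}\le\sqrt n$.*
2. *$E^{\mathcal S}\|\mathcal X-\iota(x(\mathcal X))\|^2$ is negligible.*
3. *The density $p$ of $x(\mathcal X)$ with respect to $\nu$ satisfies $|p-1|\le n^{-1/4}$ on a set $\Omega$ whose complement has probability at most $n^{-2}$ under both laws.*

**Proof.** Take the event $\|\hat\mu-\mu\|+\|\hat\Lambda-\Lambda\|\le n^{-2/5}$. Both terms have second moment $O(1/n)$, so its probability tends to one. As $J=n^{o(1)}$, Weyl's inequality gives $\lambda_j/2\le\hat\lambda_j\le2\lambda_j$ for $j\le J$.

We have $\theta_j\hat\lambda_j\le\hat\lambda_k/k$ and $\theta_j\le Ck^{-1}\log J$. Also,
$$\mathrm{tr}\,D\le\hat\lambda_k+Ck^{-1}\sum_{j>k}j^{-a}\{1+\log(j/k)\}\le Ck^{-a}.$$
Counting as in Liu (2026),
$$\#\{\gamma:\ell_\gamma\le1\}\le e^k\sum_\gamma e^{-k\ell_\gamma}=e^k\prod_{j\le J}(1+\hat\lambda_j/\hat\lambda_k)\le e^{C_0k},$$
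with $C_0=C_0(a,c_0)$, because $\sum_{j\le k}\log(k/j)$ and $\sum_{j>k}(k/j)^a$ are $O(k)$. Taking $\kappa_0=1/(2C_0)$ proves part 1.

The expectation in part 2 is at most
$$\|\hat\mu-\mu\|^2+\mathrm{tr}\,\Lambda-\sum_{j\le J}\langle\Lambda\hat e_j,\hat e_j\rangle\le\sum_{j>J}\lambda_j+3Jn^{-2/5},$$
which is negligible.

For part 3, the vector $u=(x_j(\mathcal X)/\hat\lambda_j^{1/2})_{j\le J}$ is normal. Its mean and covariance are within $CJ^an^{-2/5}\le n^{-1/3}$ of $0$ and $I$, in Euclidean and operator norm. On $\Omega=\{|u|\le n^{1/30}\}$ this gives $|\log p|\le C(J+n^{1/15})n^{-1/3}=o(n^{-1/4})$. The bound on the complement follows from Gaussian concentration. $\square$

**Lemma A.2** *Assume (C1) and (C4). Let $(\mathcal X_i,T_i)$, $i\le n$, be independent copies of $(\mathcal X,T)$, with $E(T^2|\mathcal X)\le k^5$. Let $|h|\le k^3$, and suppose that $E\{E(T|\mathcal X)-h(x(\mathcal X))\}^2$ is negligible. Then, for $m=1,2$ and with probability tending to one,*
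$$\Big\|n^{-1}\sum_iT_i\,\mathcal K_m(\mathcal X_i,\cdot)-K_m(\mathcal L)h\Big\|_2\quad\text{is negligible.}$$

**Proof.** With probability at least $1-1/n$, the sum is unchanged if $T_i$ is replaced by $T_i1_\Omega(x(\mathcal X_i))$. After this replacement it has at most $\sqrt n$ nonzero Hermite coefficients, each of variance at most $2k^5/n$. Its mean is $K_m(\mathcal L)(\bar hp1_\Omega)$, where $\bar h(x)=E\{T|x(\mathcal X)=x\}$. The operator $K_m(\mathcal L)$ is a contraction of $L^2(\nu)$, and
$$\|\bar hp1_\Omega-h\|_2\le\Big\{2\int(\bar h-h)^2p\Big\}^{1/2}+k^3\|p1_\Omega-1\|_2 .$$
Both terms are negligible, by Jensen's inequality and Lemma A.1. Markov's inequality completes the proof. $\square$

For the next three lemmas, let $q=\lceil a\rceil$ and

$$g=\rho^{-1}(I-P_1)^{q+1}R,\qquad \phi(u)=\frac{K_1(u)-1}{(1-e^{-u})^{q+1}} .$$

Then $B=\phi(\mathcal L)g$. The function $\phi$ is continuous on $[0,\infty]$ and vanishes on $[0,1/2]$.

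**Lemma A.3** *Assume (C1), (C2) and (C4). Then $|g|\le C/\rho$ and $\|g\|_2+\|B\|_2\le C$. Moreover, for some $\zeta\ge0$ with $\int\zeta\le Ck^{-1/2}$,*

$$\Gamma(g)\le C+\zeta,\qquad |D^{1/2}\{\nabla g(x)-\nabla g(y)\}|\le C(|x-y|/\delta)^\beta.\tag{A.5}$$

**Proof.** The bound on $|g|$ is clear. By (A.1), $P_t$ does not increase the Hölder constant of a gradient. Since $\|D\|^{1/2}/\rho\le C\delta^{-\beta}$, this gives the second inequality in (A.5).

For $m\in\{q,q+1\}$, (A.1) also gives
$$\nabla(I-P_1)^mR(x)=(I-e^{-\Theta})^m\nabla R(x)+\sum_{i=1}^m(-1)^i\binom mi e^{-i\Theta}E\{\nabla R(X_i^x)-\nabla R(x)\}.$$
The first term has norm at most $Ck^{-q/2}\le C\delta^\beta$. For the others, use (C2) and $E|X_i^x-x|^2\le i^2|\Theta x|^2+2i\,\mathrm{tr}\,D$. We obtain
$$\Gamma\big((I-P_1)^mR\big)(x)\le C\rho^2(1+|\Theta x|^2/\delta^2).$$
Now $\int|\Theta x|^2\le\|\Theta\|\,\mathrm{tr}\,D\le Ck^{-1/2}\delta^2$. The case $m=q+1$ is therefore the first inequality in (A.5). The case $m=q$, together with the second fact in (A.1), gives $\|g\|_2\le C$. Finally $\|B\|_2\le C$, because $\phi$ is bounded. $\square$

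The next lemma is the heart of the argument. Deducing normality from the near constancy of a squared gradient is an idea from Stein's method (see Chatterjee, 2009, and Meckes, 2009). The interpolation in Step 4 adapts the proof of Proposition 3.1 in Nourdin *et al.* (2016).

**Lemma A.4** *Assume (C1), (C2) and (C4). Then $\|(|B|-k/(2\rho))_+\|_2\to0$. Moreover, for every bounded Lipschitz $\varphi$,*
$$\int\psi\,\{\varphi(B,U)-E_Z\varphi(\sqrt UZ,U)\}\to0,$$
*uniformly over Lipschitz functions $\psi$ on $\mathbb R^J$ with $|\psi|\le1$ and $\Gamma(\psi)\le C\omega_n^2$.*

**Proof.** Fix $0<\epsilon<1$. The constants $C_\epsilon$ do not depend on $n$.

*Step 1: approximation by averages of the semigroup.* By Weierstrass' theorem and $\phi(0)=0$, there is a finite sum $\sum_{i\ge0}b_ie^{-iu}$, with $\sum b_i=0$, which is uniformly within $\epsilon$ of $\phi$. Put
$$F=\sum_ib_iP_ig,\qquad G=-\sum_ib_i\int_0^iP_sg\,ds .$$
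Then $\|B-F\|_2\le C\epsilon$ and $|F|\le C_\epsilon/\rho$. Since $k\to\infty$ and $\epsilon$ is arbitrary, this proves the first claim.

The Hermite coefficients satisfy $F_\gamma=\ell_\gamma G_\gamma$. Hence, for every bounded Lipschitz $h$,

$$\int Fh=\int\Gamma(G,h).\tag{A.6}$$

The contraction $e^{-s\Theta}$ commutes with $D$. So, by (A.1), the fields $D^{1/2}\nabla F$ and $D^{1/2}\nabla G$ inherit the Hölder bound in (A.5), with a constant $C_\epsilon$. For the same reason $\Gamma(P_sg)\le P_s\Gamma(g)$. Thus $\Gamma(F)+\Gamma(G)\le M_\epsilon+\zeta'$, for a constant $M_\epsilon$ and a function $\zeta'\ge0$ with $\int\zeta'\to0$.

*Step 2: $V=\Gamma(F,G)$ varies slowly.* Project $D^{1/2}\nabla F$ and $D^{1/2}\nabla G$ onto the centred ball of radius $(2M_\epsilon)^{1/2}$, and let $\bar V$ be the inner product of the projections. Where either projection is active we have $\zeta'>M_\epsilon$, and so $|V-\bar V|\le\Gamma(F)+\Gamma(G)\le2\zeta'$. Hence $\|V-\bar V\|_1\to0$.

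The function $\bar V$ is bounded, and $|\bar V(x)-\bar V(y)|\le A(|x-y|/\delta)^\beta$ for some $A=A_\epsilon$. Define
$$W(x)=\inf_y\{\bar V(y)+Ak^{1/8}|x-y|/\delta\}.$$
Since $s^\beta\le k^{-\beta/8}+k^{1/8}s$ for all $s\ge0$, we have $0\le\bar V-W\le Ak^{-\beta/8}$. Also, $W$ is Lipschitz with constant $Ak^{1/8}/\delta$. Therefore

$$\|V-W\|_1\to0,\qquad \Gamma(W)\le C_\epsilon k^{1/4}\eta^2/\delta^2\le C_\epsilon k^{-3/4}.\tag{A.7}$$

*Step 3: identification of the variance.* For $|h_0|\le1$, take $h=FP_\tau h_0$ in (A.6). By the symmetry of $P_\tau$ and (A.2),
$$\Big|\int h_0\,P_\tau(F^2-V)\Big|=\Big|\int F\,\Gamma(G,P_\tau h_0)\Big|\le C_\epsilon\tau^{-1/2}.$$
Thus $\|P_\tau(F^2-V)\|_1\to0$. By (A.1) and (A.7), $\|P_\tau W-W\|_2^2\le C_\epsilon k^{-1/4}$. Hence $\|P_\tau(F^2)-W\|_1\to0$.

In particular, the negative part of $W$ tends to zero in $L^1$. We replace $W$ by its positive part, which preserves (A.7). Since $\|B^2-F^2\|_1\le C\epsilon$, we obtain

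$$\|U-W\|_1\le C\epsilon+o(1).\tag{A.8}$$

*Step 4: interpolation.* Suppose first that $\varphi$ has three bounded continuous derivatives. For $w\ge0$ and $0\le t\le1$, let
$$\varphi_t(f,w)=E_Z\,\varphi\big(\sqrt t\,f+\sqrt{(1-t)w}\,Z,\,w\big),$$
and define $m_t(f,w)$ in the same way with $\partial_1\varphi$ in place of $\varphi$. Gaussian integration by parts gives
$$\partial_t\varphi_t=\frac{fm_t-w\,\partial_fm_t}{2\sqrt t},\qquad \partial_wm_t=E_Z\Big\{\frac{1-t}2\,\partial_1^3\varphi+\partial_1\partial_2\varphi\Big\}.$$
So $m_t$ and its first partial derivatives are bounded uniformly in $t$. Apply (A.6) with $h=\psi\,m_t(F,W)$. With $m_t$ and its derivatives evaluated at $(F,W)$, this yields
$$\int\psi\,(Fm_t-W\partial_fm_t)=\int\psi\,(V-W)\,\partial_fm_t+\int\psi\,\partial_wm_t\,\Gamma(G,W)+\int m_t\,\Gamma(G,\psi).$$
By (A.7), the Cauchy–Schwarz inequality and $\int\Gamma(G)\le C_\epsilon$, the right side tends to zero uniformly in $t$ and $\psi$. Dividing by $2\sqrt t$ and integrating over $t$, we get
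$$\int\psi\,\{\varphi(F,W)-E_Z\varphi(\sqrt WZ,W)\}\to0 .$$
This extends to bounded Lipschitz $\varphi$ by uniform approximation. By (A.8), replacing $(F,W)$ with $(B,U)$ changes the integral by at most $C_\varphi\sqrt\epsilon+o(1)$, where $C_\varphi$ does not depend on $\epsilon$. Let $n\to\infty$ and then $\epsilon\to0$. $\square$

**Lemma A.5** *Assume (C1), (C2) and (C4). There is a constant $C_*>0$ such that $\|(U-C_*^2)_+\|_1\to0$.*

**Proof.** For a Borel set $S$, put $\psi=(P_\tau1_S+k^{-1/4})^{1/2}$. Then $\psi^2\le2$, and $\Gamma(\psi)\le k^{-1/4}$ by (A.2).

Let $Q=(I+\mathcal L)^{-1}$. For $h_1,h_2\in L^2(\nu)$ and $u_i=Qh_i$, (A.1) gives
$$\int h_2\{Q(\psi h_1)-\psi Qh_1\}=\int\psi\,(u_2\mathcal Lu_1-u_1\mathcal Lu_2)=\int\{u_2\Gamma(u_1,\psi)-u_1\Gamma(u_2,\psi)\}.$$
Both $\|u_i\|_2^2$ and $\int\Gamma(u_i)$ are at most $\|h_i\|_2^2$. So the commutator of $Q$ with multiplication by $\psi$ has norm at most $2k^{-1/8}$. The commutator with any fixed polynomial in $Q$ therefore tends to zero, uniformly in $S$. The same holds for $\phi(\mathcal L)$, because $\phi(u)$ is a uniform limit of polynomials in $(1+u)^{-1}$.

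Using $\phi(u)^2\le Cu$ and Lemma A.3, we obtain, uniformly in $S$,
$$\int_SU\le\|\psi B\|_2^2=\|\phi(\mathcal L)(\psi g)\|_2^2+o(1)\le2C\int\{\psi^2\Gamma(g)+g^2\Gamma(\psi)\}+o(1)\le C_*^2\,\nu(S)+o(1).$$
The constant $C_*$ does not depend on $S$. Now take $S=\{U>C_*^2\}$. $\square$

**Proof of Corollary 3.3.** Let $s(w)=C_*$ for $I_1$, and $s(w)=\max(w,\epsilon_0^2)^{1/2}$ for $I_2$. In both cases $s$ is Lipschitz and bounded away from zero.

The indicator of $\{(f,w):|f|\le zs(w)\}$ lies between two Lipschitz functions with values in $[0,1]$ that differ only where $\big||f|-zs(w)\big|\le\epsilon$. For $w>0$, the density of $\sqrt wZ$ at $f$ is at most $1/|f|$. So, for small $\epsilon$, the probability that $(\sqrt wZ,w)$ falls in this strip is $O(\epsilon)$, uniformly in $w\ge0$.

Parts 1 and 3 of Theorem 3.2 therefore apply to the indicator itself. This gives both coverage statements, the first because $v_n\le C_*^2\rho^2$. The length bound follows from Jensen's inequality and parts 2 and 3. $\square$

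The lower bound uses Wells' (1973) extension theorem, in the form of Theorem 3.4 in Azagra *et al.* (2018). Let $f$ and $f_1$ be a real function and a vector field on a subset of a Hilbert space, such that for all $u,u'$ in the subset,
$$f(u')\le f(u)+\tfrac12\langle f_1(u)+f_1(u'),u'-u\rangle+\tfrac{N}4|u-u'|^2-\tfrac1{4N}|f_1(u)-f_1(u')|^2 .$$
Then $f$ extends to the whole space with an $N$-Lipschitz gradient that agrees with $f_1$ on the subset. The condition holds with $N=7N_0$ as soon as

$$|f_1(u)-f_1(u')|\le N_0|u-u'|,\qquad |f(u')-f(u)-\langle f_1(u),u'-u\rangle|\le N_0|u-u'|^2.\tag{A.9}$$

The device of repairing a Gaussian random function outside a good set is used, for Lipschitz classes, by Liu (2026), who also works with randomly placed bumps.

**Proof of Theorem 4.1.** Let $d=\lceil3\log n\rceil$, and let $\xi(\chi)\in\mathbb R^d$ consist of the first $d$ standardized true principal scores. The map $\xi$ is $\lambda_d^{-1/2}$-Lipschitz, and $\xi(\mathcal X)\sim N(0,I_d)$. For two independent copies $\xi,\xi'$ of this vector,

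$$Ee^{-|\xi-\xi'|^2}=5^{-d/2}\le n^{-2.4}.\tag{A.10}$$

*Part 1.* Let $\Xi$ be a smooth centred Gaussian field on $\mathbb R^d$ with covariance $e^{-|u-u'|^2/2}$. Its spectral measure is $N(0,I_d)$. Consequently the processes $\Xi(u)$, $\langle\nabla\Xi(u),e\rangle$ and $\langle\nabla^2\Xi(u)e,e\rangle$, with $|e|=1$, have variances at most 3. Their mean squared increments are at most an absolute constant times $|u-u'|^2+|e-e'|^2$.

Let $\mathcal G$ be the set of $u$ such that $|\Xi|$, $|\nabla\Xi|$ and $\|\nabla^2\Xi\|$ are at most $M=C_1\sqrt d$ on the unit ball around $u$. By the Sudakov–Fernique inequality, the three suprema over such a ball have expectation $O(\sqrt d)$. Borell's inequality then gives $P(u\notin\mathcal G)\le e^{-d}\le n^{-3}$ for a large absolute constant $C_1$ (see Adler and Taylor, 2007, for both inequalities).

Set $(f,f_1)=(\Xi,\nabla\Xi)$ on $\mathcal G$, and $(f,f_1)=(0,0)$ at all points whose distance from $\mathcal G$ is at least 1. Then (A.9) holds with $N_0=3M$. For $|u-u'|<1$ this follows from Taylor's formula, and otherwise from $|f|,|f_1|\le M$. Let $\tilde\Xi$ be the extension. Its gradient is $21M$-Lipschitz. Every point is within distance 1 of the domain of $f$, so $|\tilde\Xi|$ and $|\nabla\tilde\Xi|$ are at most $22M$.

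Take $0<t'<t$ and $r=t'\rho\,\tilde\Xi\circ\xi$. The three bounds in (C2) hold with constant $Ct'\rho\sqrt d\,\lambda_d^{-(1+\beta)/2}\le Ct'$. Hence $r\in\mathcal R_\beta(L)$ if $t_0$ is small enough.

With probability tending to one over $\Xi$, the complement of $\mathcal G$ has standard normal measure at most $n^{-2}$. By (A.10), the standard normal integral of $\Xi^2$ has mean 1 and variance $2\cdot5^{-d/2}$. So, with probability tending to one, $Er^2(\mathcal X)\le t^2\rho^2$.

For such $\Xi$, replacing $\tilde\Xi$ by $\Xi$ changes the law of $(\mathcal S,\mathcal X,r(\mathcal X))$ by at most $(3n+1)n^{-2}$ in total variation. The coverage and length properties of $I_n$ therefore hold asymptotically under the prior $r=t'\rho\,\Xi\circ\xi$.

Let $\Sigma$ be the covariance matrix of $\Xi$ at the scores of the $3n+1$ curves. By (A.10), $E\|\Sigma-I\|_{HS}^2\to0$. By Pinsker's inequality, at a total variation cost $o(1)$ we may take the $3n+1$ values of $r$ to be i.i.d. $N(0,t'^2\rho^2)$ and independent of the curves. Then $r(\mathcal X)$ is independent of $(\mathcal S,\mathcal X)$.

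An interval of length $l$ contains such a variable with probability at most $2\Phi\{l/(2t'\rho)\}-1$, which is concave in $l$. Jensen's inequality gives
$$1-\alpha\le2\Phi\{l_n/(2t'\rho)\}-1+o(1).$$
Letting $t'\uparrow t$ proves part 1.

*Part 2.* Let $b=\sqrt d/8$. Let $\Pi$ be a homogeneous Poisson process in $\mathbb R^d$ with, on average, one point per ball of radius $b$. Put
$$\Xi(u)=d\,\{1-\mathrm{dist}(u,\Pi)/b\}_+ .$$
This function is $8\sqrt d$-Lipschitz and bounded by $d$. Hence $r=c_1\eta\,\Xi\circ\xi$ belongs to the class if $c_1$ is small enough.

By (A.10), $P(|\xi-\xi'|\le2b)\le e^{d/16}5^{-d/2}=o(n^{-2})$. With probability tending to one, the $3n+1$ score vectors are thus more than $2b$ apart, and the values of $\Xi$ at these points are then i.i.d. As in part 1, we may take $r(\mathcal X)$ independent of $(\mathcal S,\mathcal X)$.

We have $P\{\Xi(u)=0\}=e^{-1}$ and, uniformly in $y\ge0$,
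$$P\{\Xi(u)>y\}=1-\exp\{-(1-y/d)_+^d\}\to1-\exp(-e^{-y})\ge e^{-y}/2 .$$
An interval of length $l$ either omits $0$ or omits $(l,\infty)$. It therefore misses $\Xi(u)$ with probability at least $e^{-1-l}-o(1)$. Jensen's inequality gives $\alpha\ge\exp\{-1-l_n/(c_1\eta)\}-o(1)$, which is the claim. $\square$

**Remark A.1.** Take $N(0,\sigma^2)$ errors and no replicates. The proof of part 1 shows that the sample under the prior is at total variation distance $o(1)$ from a sample with $r=0$ and error variance $\sigma^2+t'^2\rho_n^2$. So, without further information, no $\hat\sigma^2$ satisfies (C5) uniformly in $r$ and $\sigma^2$. This type of argument appears in Wang *et al.* (2008).

**Remark A.2.** Fix a curve $\chi$, and let $h^2=d\lambda_d/16$. Since $Ee^{-|\xi(\mathcal X)-u|^2}\le3^{-d/2}$ for all $u$, we have $P(\|\mathcal X-\chi\|\le h)\le e^{d/16}3^{-d/2}=o(1/n)$. A smooth radial bump of height $ch^{1+\beta}$ supported in this ball belongs to $\mathcal R_\beta(L)$, and with probability tending to one it vanishes at all sample curves. For $\alpha<1/2$, intervals that are uniformly valid at $\chi$ therefore need length of order at least $h^{1+\beta}\asymp(\log n)^{-(1+\beta)(a-1)/2}$. This is the small ball obstruction studied by Mas (2012).

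## References

- Adcock, B., Griebel, M. and Maier, G. (2024). The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440.
- Adcock, B., Griebel, M. and Maier, G. (2026). Near-optimal learning of Gaussian Sobolev operators. arXiv:2607.11921.
- Adcock, B., Maier, G. and Parhi, R. (2025). Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.
- Adler, R.J. and Taylor, J.E. (2007). *Random Fields and Geometry*. Springer, New York.
- Armstrong, T.B., Kolesár, M. and Plagborg-Møller, M. (2022). Robust empirical Bayes confidence intervals. *Econometrica*, **90**, 2567–2602.
- Azagra, D., Le Gruyer, E. and Mudarra, C. (2018). Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, **274**, 3003–3032.
- Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer, Cham.
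- Birke, M. and Greger, T. (2025). Bias reduction for nonparametric estimators applied to functional data analysis. arXiv:2511.16389.
- Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.
- Cai, T.T., Low, M. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. *J. Amer. Statist. Assoc.*, **109**, 1054–1070.
- Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, **143**, 1–40.
- Chowdhury, J. and Chaudhuri, P. (2020). Convergence rates for kernel regression in infinite-dimensional spaces. *Ann. Inst. Statist. Math.*, **72**, 471–509.
- Ferraty, F., Mas, A. and Vieu, P. (2007). Nonparametric regression on functional data: inference and practical aspects. *Aust. N. Z. J. Stat.*, **49**, 267–286.
- Ferraty, F., Van Keilegom, I. and Vieu, P. (2008). On the validity of the bootstrap in nonparametric functional regression. Discussion Paper 0818, Institut de Statistique, Université catholique de Louvain.
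- Ferraty, F. and Vieu, P. (2006). *Nonparametric Functional Data Analysis: Theory and Practice*. Springer, New York.
- Hall, P. and Horowitz, J. (2013). A simple bootstrap method for constructing nonparametric confidence bands for functions. *Ann. Statist.*, **41**, 1892–1921.
- Krebs, J.T.N. (2019). The bootstrap in kernel regression for stationary ergodic data when both response and predictor are functions. *J. Multivariate Anal.*, **173**, 620–639.
- Liu, Y. (2026). Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.
- Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. *Electron. J. Stat.*, **6**, 1745–1778.
- Masry, E. (2005). Nonparametric regression estimation for dependent functional data: asymptotic normality. *Stochastic Process. Appl.*, **115**, 155–177.
- Meckes, E. (2009). On the approximate normality of eigenfunctions of the Laplacian. *Trans. Amer. Math. Soc.*, **361**, 5377–5399.
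- Nourdin, I., Nualart, D. and Peccati, G. (2016). Quantitative stable limit theorems on the Wiener space. *Ann. Probab.*, **44**, 1–41.
- Nychka, D. (1988). Bayesian confidence intervals for smoothing splines. *J. Amer. Statist. Assoc.*, **83**, 1134–1143.
- Wahba, G. (1983). Bayesian "confidence intervals" for the cross-validated smoothing spline. *J. Roy. Statist. Soc. B*, **45**, 133–150.
- Wang, L., Brown, L.D., Cai, T.T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.*, **36**, 646–664.
- Wells, J.C. (1973). Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.*, **8**, 135–152.
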